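# When Do Complete Triples Help? Minimax Exchange Rates and Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction-based self-supervised learning (SSL) uses a complete observation $(x_1,x_2,y)$ only through its two halves, $(x_1,x_2)$ and $(x_1,y)$. The minimax rates of Xing, Song and Cheng (2022) likewise count only halves. We ask whether a complete triple can be worth more, and answer for arbitrary dominated models. Replace each triple by one independent unlabeled pair and $\lambda>1$ independent labeled inputs. Asymptotically, a cross-entropy regret $\mathcal E$ then becomes at most
$$\mathcal E+\frac{\mathcal E+I(Y;X_2\mid X_1)}{\lambda-1}.$$
This bound is attained, constant included, even under conditional independence. For clean and adversarial misclassification we determine the worst-case price up to a universal constant. Under conditional independence with overlapping classes and a known weak predictor, any estimator can be rebuilt from a constant factor more halves, with the same mean and no larger variance.

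## 1 Introduction

Training data often come from several sources. One records a label $Y$ for an input $X_1$, while another records a second view $X_2$. Observing both on the same subject may require linking records or running a new study, so it is useful to know what this gains.

Xing, Song and Cheng (2022) analyze the reconstruction method of Lee et al. (2021) in a framework with all of these data types. With $n_1$ triples, $n_2$ labeled inputs and $n_3$ unlabeled pairs, their rates with and without conditional independence are, respectively,
$$\frac{d_1}{n_1+n_2}\wedge\frac{d_1}{n_1+n_3},\qquad \frac{d_1}{n_1+n_2}\wedge\Big(\frac{d_2}{n_1+n_2}+\frac{d_1+d_2}{n_1+n_3}\Big).$$
In both, $n_1$ enters only through $n_1+n_2$ and $n_1+n_3$. For the reconstruction method this is natural, since its pretext task ignores $y$ and its downstream task ignores $x_2$. A general learner, however, can compare $x_2$ with $y$, and only triples allow that comparison.

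This paper asks whether the dependence on two sums is a general law, and what a triple is worth when the law fails.

**Model Setup.** Let $(X_1,X_2,Y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}\times\{\pm1\}$ have law $P$ in a family $\mathcal P$. The task is to predict $Y$ from $X_1$. A sample of size $\mathbf n=(n_1,n_2,n_3,n_4)$ consists of independent observations of four kinds:

- $S_1$: $n_1$ *triples* $(x_1,x_2,y)$;
- $S_2$: $n_2$ *labeled inputs* $(x_1,y)$;
- $S_3$: $n_3$ *pairs* $(x_1,x_2)$;
- $S_4$: $n_4$ inputs $x_1$.

**Definition 1.** The law $P$ satisfies *conditional independence* (CI) if $X_1\perp X_2\mid Y$. Its *residual information* is $\iota(P)=I(Y;X_2\mid X_1)$.

For example, $\iota=0$ when $X_2$ is a random augmentation of $X_1$, or when $X_1$ determines the label.

**Contributions.** First, we find the exact worst-case price of replacing triples by halves under the cross-entropy loss (Theorems 1 and 2). The upper bound applies to every learner and needs no parametric or smoothness assumption.

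Second, we prove the two-sum law for the minimax regret in two general situations: when $\iota=0$, and when CI holds with overlapping classes and an informative first view (Corollary 1). The latter rests on an explicit transformation of estimators that preserves the mean and does not increase the variance (Theorem 3).

Third, we show that pseudolabels can stand in for the labels of the triples in any adversarial training procedure, at a price of optimal order (Theorems 1 and 4).

Finally, we show that the general exchange cannot be computationally efficient if pseudorandom functions exist (Proposition 1).

## 2 Related Works

**Two-view learning.** Blum and Mitchell (1998) observed that, under CI, a predictor on one view gives noisy labels for the other. Sridharan and Kakade (2008) used conditional mutual information to measure redundancy between views. The closest work is Xing, Song and Cheng (2022), whose four data sets we adopt. Their rates concern particular parametric models.

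**Privileged information.** Learning from triples is the setting of Vapnik and Vashist (2009); see Bokov et al. (2026) for a PAC-Bayesian analysis. Lu (2023) and Karchmer (2024) separate learners with a second view from learners without one. Here both learners have the second view, and the question is whether it must be attached to labeled examples. Yamane et al. (2021) study a different split, into $(x_1,x_2)$ and $(x_2,y)$.

**Reductions between data types.** The best model-free bound we know for our problem comes from trying all $2^{n_1}$ labelings of $n_1$ pairs, in the manner of Hopkins et al. (2022), and aggregating the results with $L$ labeled inputs. This adds $n_1\log 2/L$ to the regret. Theorem 2 in effect replaces $\log2$ by $\mathcal E+\iota$. When $\iota=0$, the number of labels needed to preserve the rate falls from order $n_1/\mathcal E$ to order $n_1$, up to an exponentially small error.

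**Tools.** Bounding Bayes regret by the chain rule is standard (Yang and Barron, 1999; Xu and Raginsky, 2022). Our swapping lemma is in the spirit of the interpolation method (Bayati, Gamarnik and Tetali, 2013). Theorem 3 combines unbiased loss correction (Natarajan et al., 2013; van Rooyen and Williamson, 2015) with the decomposition of Hoeffding (1948). It was suggested by the tensorization of "less noisy" comparisons (Polyanskiy and Wu, 2017). The lower bounds use random linear codes and the usual strong-converse argument.

## 3 Minimax Lower Bound

Logarithms are natural, and $h$ is the binary entropy function. The *regret* of an estimator $\hat p(y\mid x_1)$ is its excess cross-entropy,
$$\mathcal E_P(\hat p)=\mathbb E\log\frac{P(Y\mid X_1)}{\hat p(Y\mid X_1)},$$
averaged over the sample and an independent test point. For a classifier $f$, a norm, and $\epsilon\ge0$, let
$$R(f,\epsilon)=P\big(f(x)\ne Y\text{ for some }x\text{ with }\|x-X_1\|\le\epsilon\big).$$
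The minimax values at sample size $\mathbf n$ are
$$\mathcal E^*(\mathbf n)=\inf_{\hat p}\sup_{P\in\mathcal P}\mathcal E_P(\hat p),\qquad \mathcal R_\epsilon(\mathbf n)=\inf_{\hat f}\sup_{P\in\mathcal P}\mathbb E R(\hat f,\epsilon).$$
Procedures may be randomized, and their losses are assumed jointly measurable.

**Theorem 1.** Fix $\lambda>1$, $\delta>0$ and integers $N=N_m$ with $N/m\to1$. Let $\mathbf n=(m,0,0,0)$ and $\mathbf n'=(0,\lceil\lambda N\rceil,N,n_4)$, with $n_4$ arbitrary.

(I) Let $a,b\ge0$ satisfy $0<\frac{\lambda}{\lambda-1}(a+b)\le\log2$. For all large $m$ there is a finite family of CI laws, each with $\iota=b$, such that
$$\mathcal E^*(\mathbf n)\le a+\delta,\qquad \mathcal E^*(\mathbf n')\ge a+\frac{a+b}{\lambda-1}-\delta .$$

(II) Let $\lambda\ge2$, $0<r\le1/4$, $\epsilon\geq0$ and $\Delta=h(r)/(\lambda-1)$. For all large $m$ there is a finite family of CI laws such that
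$$\mathcal R_\epsilon(\mathbf n)\le r+\delta,\qquad \mathcal R_\epsilon(\mathbf n')\ge r+\frac{\sqrt{r\Delta}+\Delta}{32}-\delta .$$

The proof is in Appendix B. In the construction, each triple reveals a parity of a hidden vector, while in a pair that parity is masked by the missing label. These families grow with $m$ and do not contradict the parametric rates quoted above.

The upper restriction on $a+b$ is necessary, because the constant estimator $1/2$ has regret at most $\log2-b$.

**Remark 1.** Take $b=0$ and $\lambda$ close to $1$. An arbitrarily small regret can then become almost $\log2$, although each triple is replaced by one pair and more than one labeled input.

**Remark 2.** If CI is dropped, part (I) holds with any prescribed number of pairs in $\mathbf n'$. The modification is given in Appendix B.

## 4 Convergence Upper Bound

**Assumption 1.** The family $\mathcal P$ is dominated by a $\sigma$-finite measure.

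This covers all laws on a fixed countable set, and all laws whose views have a joint Lebesgue density. For integers $N>n_1$ and $L\ge1$, write
$$\mathbf n'=(0,\ n_2+N+L,\ n_3+N,\ n_4),\qquad \tau=3\exp\Big(-\frac{(N-n_1)^2}{4N}\Big).$$

### 4.1 Convergence in Clean Training

**Theorem 2.** Under Assumption 1, for every estimator $\hat p$ at size $\mathbf n$ there is an estimator $\hat p'$ at size $\mathbf n'$ such that, simultaneously for all $P\in\mathcal P$,
$$\mathcal E_P(\hat p')\le\mathcal E_P(\hat p)+\frac NL\big(\mathcal E_P(\hat p)+\iota(P)+\tau\big).$$

With $N=n_1+\lceil n_1^{2/3}\rceil$ and $N+L=\lceil\lambda N\rceil$, we have $\tau\to0$ and $N/L\to1/(\lambda-1)$. The bound therefore matches Theorem 1(I) exactly.

The proof rests on a reciprocity. Divide a batch at random, and observe second views in one part and labels in the other. On average, the observed labels determine the missing ones at least as well as the missing labels would determine the observed ones. The second problem is learning from triples, which $\hat p$ solves. Little information is therefore missing, and $L$ further labels recover it.

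Under CI, the term $\iota$ can be removed by using a constant factor more data, provided the classes overlap.

**Theorem 3.** Fix a measurable $g:\mathbb R^{d_1}\to[-1,1]$, a number $\kappa\in(0,1/2]$ and a positive integer $B\ge81n_1/\kappa^4$. For every vector-valued estimator $\hat\theta$ at size $\mathbf n$, there is an explicit estimator $\hat\theta'$ that uses $S_2,S_3,S_4$, a further $2B$ pairs, and a random number of further labeled inputs. It has the following properties whenever $P$ satisfies CI,
$$\operatorname{Cov}(g(X_1),Y)\ge\kappa,\qquad \min_yP(Y=y\mid X_2)\ge\kappa\ \text{ a.s.},$$
and $\mathbb E\|\hat\theta\|^2<\infty$:

1. $\mathbb E\hat\theta'=\mathbb E\hat\theta$ and $\operatorname{Cov}(\hat\theta')\preceq\operatorname{Cov}(\hat\theta)$.
2. With probability at least $1-e^{-\kappa B/8}$, at most $10B/\kappa$ further labeled inputs are used.

The weak predictor $g$ can be learned, which gives the two-sum law.

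**Corollary 1.** Under Assumption 1, suppose that either

(a) $\iota(P)=0$ for all $P\in\mathcal P$; or

(b) for some $\kappa>0$, every $P\in\mathcal P$ satisfies CI, $\operatorname{Var}(\mathbb E[Y\mid X_1])\ge\kappa$, and $\min_yP(Y=y\mid X_j)\ge\kappa$ a.s. for $j=1,2$.

Put $\ell=n_1+n_2$ and $u=n_1+n_3$. Then
$$\frac1C\,\mathcal E^*(0,C\ell,Cu,2n_4)-e^{-\min(\ell,u)}\ \le\ \mathcal E^*(\mathbf n)\ \le\ \mathcal E^*(0,\lfloor\ell/2\rfloor,\lfloor u/2\rfloor,n_4).$$
The integer $C$ is universal in case (a) and depends only on $\kappa$ in case (b).

**Remark 3.** Overlap cannot be dropped from Theorem 3. Let $Y$ be a fair sign and let $X_1$ be $Y$ flipped with probability $1/4$. Let $X_2$ be $Y$ flipped independently with probability either $0$ or $\delta$. Then $O(1/\delta)$ triples distinguish the two laws. Their labeled inputs have the same law, and their pairs have $\chi^2$-divergence $O(\delta^2)$, so $\Omega(1/\delta^2)$ pairs are needed.

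### 4.2 Adversarial Training

Averaging several classifiers need not preserve robustness. We therefore impute the missing labels and leave the training procedure unchanged.

> **Algorithm 1: adversarial training with imputed triples**
>
> **Input:** a procedure $\hat f$ for size $\mathbf n$, a sample of size $\mathbf n'$, and a rule $q$ mapping samples to distributions on $\{\pm1\}^{n_1}$.
>
> 1. Draw a vector of pseudolabels from $q$.
> 2. Attach it to the first $n_1$ of the $N$ extra pairs.
> 3. Run $\hat f$ on these triples together with $S_2,S_3,S_4$.
>
> **Output:** the resulting classifier $\hat f'$.

**Theorem 4.** Under Assumption 1, suppose $\sup_P\mathbb ER(\hat f,\epsilon)\le r$ for some $r\in(0,1/2]$. There is a rule $q$ for which
$$\sup_{P\in\mathcal P}\mathbb ER(\hat f',\epsilon)\le r+\sqrt{2r\Delta}+2\Delta,\qquad \Delta=\frac NL\big(h(r)+\tau\big).$$

By Theorem 1(II), the increase over $r$ has the optimal order. In particular, as $n_1\to\infty$, keeping the robust error at $O(r)$ takes $\Theta(\log(1/r))$ labeled inputs per triple in the worst case.

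Theorem 4 controls the total robust error. For the excess over the best robust classifier, Theorem 3 is useful. Xing, Song and Cheng (2022) bound that excess through the mean squared error of a coefficient vector, and Theorem 3 preserves every such bound under its hypotheses.

## 5 Additional Discussions

The rules in Theorems 2 and 4 come from a minimax argument. In general they cannot be computed efficiently, even when $\iota=0$.

**Proposition 1.** Assume pseudorandom functions exist, and fix a dyadic $r\in(0,1/2)$. There are families indexed by $k$, with $Y$ a function of $X_1$, for which:

- a $\operatorname{poly}(k)$-time learner with triples has expected clean error at most $r+o(1)$;
- every $\operatorname{poly}(k)$-time learner using only $S_2,S_3,S_4$ has worst-case expected error at least $1/2-o(1)$.

## 6 Conclusion

For cross-entropy regret, the dependence on $n_1+n_2$ and $n_1+n_3$ holds well beyond parametric models. In general, the extra value of a triple is controlled by $I(Y;X_2\mid X_1)$, with an exact constant. For misclassification, the worst-case exchange rate is logarithmic in the inverse error.

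We have not determined the exact constants for misclassification or the best dependence on $\kappa$ in Theorem 3. It would also be useful to identify models in which the exchange is computationally efficient.

# Appendix

- Section A: three lemmas.
- Section B: the lower bounds.
- Section C: the upper bounds.
- Section D: the computational separation.

## A Lemmas

**Lemma 1 (reciprocity).** Let $Y^1,\dots,Y^T$ be finite-valued, and let $V^1,\dots,V^T,V^0$ be arbitrary random variables on the same space. With $\mathbb E_A$ denoting the average over all subsets $A\subseteq[T]$,
$$\mathbb E_A H(Y^A\mid Y^{A^c},V^A,V^0)\le\mathbb E_A H(Y^{A^c}\mid Y^A,V^A,V^0).$$

*Proof.* Define
$$A_k=\{i\le k:i\notin A\}\cup\{i>k:i\in A\},\qquad \Psi_k=\mathbb E_AH(Y^{A_k}\mid V^A,V^0).$$
Fix $A\setminus\{k\}$, and put $\bar Y=Y^{A_k\setminus\{k\}}$ and $\bar V=(V^{A\setminus\{k\}},V^0)$. Summing over the cases $k\in A$ and $k\notin A$ shows that $2(\Psi_{k-1}-\Psi_k)$ is the average of
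$$H(Y^k,\bar Y\mid V^k,\bar V)+H(\bar Y\mid\bar V)-H(\bar Y\mid V^k,\bar V)-H(Y^k,\bar Y\mid\bar V).$$
This equals $H(Y^k\mid\bar Y,V^k,\bar V)-H(Y^k\mid\bar Y,\bar V)\le0$. Hence $\Psi_0\le\Psi_T$. Since $A_0=A$ and $A_T=A^c$, subtracting each side from $\mathbb E_AH(Y^{[T]}\mid V^A,V^0)$ proves the claim. ∎

For the next lemma, draw $\Theta$ from a finitely supported prior on $\mathcal P$. Given $\Theta=P$, draw a sample of size $\mathbf n'$ and a test point $Z=(X_1,Y)$. The sample consists of $U=(S_2,S_3,S_4)$, together with $N$ extra pairs and $N+L$ extra labeled inputs. Any random seed of the original procedure is included in $U$.

Let $W$ be the unobserved labels of the first $n_1$ extra pairs. Let $\bar{\mathcal E}$, $\bar\iota$ and $\bar H$ be the prior averages of $\mathcal E_P(\hat p)$, $\iota(P)$ and $H_P(Y\mid X_1)$.

**Lemma 2.** For every estimator $\hat p$ at size $\mathbf n$, there is a subsample $D$ with nonrandom indices, containing $U$ and the first $n_1$ extra pairs, such that
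$$I(W;Z\mid D)\le\frac NL(\bar{\mathcal E}+\bar\iota+\tau).$$

*Proof.* Take $T=n_1+N$ fresh triples. For $A\subseteq[T]$, put
$$O_A=(U,X_1^{[T]},X_2^A),\qquad D_A=(O_A,Y^{A^c}),\qquad I_A=I(Y^A;\Theta\mid D_A).$$
For uniform $A$, Hoeffding's inequality bounds the probability of each of the events $|A|<n_1$ and $|A|>N$ by $\tau_0=\tau/3$.

If $|A|\ge n_1$, run $\hat p$ on $U$ and the first $n_1$ triples in $A$. Conditional entropy is at most the cross-entropy of any predictor, so
$$H(Y^i\mid Y^A,O_A)\le\bar H+\bar{\mathcal E}\qquad(i\notin A).$$
For smaller $A$, use the bound $\log2$. Lemma 1, with $V^i=X_2^i$ and $V^0=(U,X_1^{[T]})$, gives
$$\mathbb E_AH(Y^A\mid D_A)\le\tfrac T2(\bar H+\bar{\mathcal E})+T\tau_0\log2 .$$
Observations are independent given $\Theta$, so $H(Y^A\mid D_A,\Theta)=|A|(\bar H-\bar\iota)$. Subtracting and using $T\le2N$,
$$\mathbb E_AI_A\le N(\bar{\mathcal E}+\bar\iota)+2N\tau_0\log2 .$$

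Choose $A^*$ to minimize $I_A$ subject to $n_1\le|A|\le N$. Since $I_{A^*}\le N\log2$ and $4\log2<3$,
$$I_{A^*}\le\mathbb E_AI_A+2\tau_0N\log2\le N(\bar{\mathcal E}+\bar\iota+\tau).$$
Besides $U$, the collection $D_{A^*}$ contains between $n_1$ and $N$ pairs and at most $N$ labeled inputs. We may thus identify it with a subsample, with $W$ a subvector of $Y^{A^*}$.

Let $Z_1,\dots,Z_L$ be unused labeled inputs. Given $\Theta$, they are independent of $(W,D_{A^*})$. Therefore
$$\sum_{j=1}^LI(W;Z_j\mid D_{A^*},Z_{<j})=I(W;Z_1,\dots,Z_L\mid D_{A^*})\le I(W;\Theta\mid D_{A^*})\le I_{A^*}.$$
Take $D=(D_{A^*},Z_{<j})$ for the index $j$ with the smallest term. Then $(D,W,Z)$ has the same law as $(D,W,Z_j)$. ∎

The last lemma is a standard form of the minimax theorem. A *rule* is a measurable map from the observations to probability vectors on a fixed finite set.

**Lemma 3.** Suppose Assumption 1 holds. For each $P$, let $G_P(q)$ be a finite constant plus the expectation of a nonnegative loss that is convex and lower semicontinuous in the value of the rule $q$. Suppose $G_P$ is finite at the uniform rule. If every finitely supported prior $\pi$ has a rule with $\sum_P\pi(P)G_P(q)\le0$, then a single rule has $G_P(q)\le0$ for all $P$.

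*Proof.* Take a probability measure $Q$ dominating the laws of the observations. The rules form a bounded, closed, convex subset of $L^2(Q)$, which is weakly compact. Each set $\{G_P\le\delta\}$ is convex and, by Fatou's lemma, norm closed. It is therefore weakly closed. So it suffices to find, for given $P_1,\dots,P_k$ and $\delta>0$, a rule with all $G_{P_i}\le\delta$.

Suppose there is none. Then the nonempty convex set
$$\{v\in\mathbb R^k:\text{ some rule }q\text{ has }G_{P_i}(q)\le v_i\text{ for all }i\}$$
misses $(-\infty,\delta)^k$. Separation gives a probability vector $\pi$ with $\pi\cdot v\ge\delta$ on this set. Mix the rule provided for $\pi$ with a small multiple of the uniform rule. By convexity, its $\pi$-average is below $\delta$. All its values $G_{P_i}$ are finite for the two losses used in this paper, the logarithmic loss and bounded linear losses, and this is a contradiction. We use the lemma only for these losses. ∎

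## B Proofs for Section 3

**Construction.** Write $\chi_s(z)=(-1)^{\langle s,z\rangle}$ for vectors over $\mathbb F_2$. The family is indexed by $s\in\mathbb F_2^K$ and $s'\in\mathbb F_2^{K'}$. Here $K=\lfloor\sigma m\rfloor$ for a constant $\sigma$ chosen below, and $K'$ is $m+1$ plus the total size of $\mathbf n'$.

Draw a type $t$, then a uniform vector $z'$, then a sign $\xi$, as in the table. The vector $z'$ lies in $\mathbb F_2^{K'}$ for the locked type and in $\mathbb F_2^K$ otherwise.

| Type $t$ | Probability | $\mathbb E[\xi\mid t,z']$ |
|---|---|---|
| plain | $1-\alpha-\beta-\mu$ | $\rho$ |
| blank | $\alpha$ | $0$ |
| locked | $\beta$ | $\chi_{s'}(z')$ |
| target | $\mu$ | $\gamma\chi_s(z')$ |

Independently draw a fair sign $Y$ and a uniform $z\in\mathbb F_2^K$. Set
$$X_1=(t,z',Y\xi),\qquad X_2=(z,Y\chi_s(z)).$$
CI holds by construction. Encode the finitely many values of each view as Euclidean points, with those of $X_1$ more than $2\epsilon$ apart. A classifier can be made constant on each attack ball, so $\mathcal R_\epsilon=\mathcal R_0$.

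**Learning from triples.** Every triple reveals $\chi_s(z)$. If $\gamma=1$, a target triple also reveals $\chi_s(z')$. A collection of $j$ independent uniform vectors fails to span $\mathbb F_2^K$ with probability at most $2^{K-j}$. So $m$ triples determine $s$ with probability $1-o(1)$ if
$$\sigma<1,\qquad\text{or if}\quad\gamma=1\text{ and }\sigma<1+\mu.\tag{1}$$
The learner can check whether $s$ has been determined.

**Learning from halves.** Put $c(x)=\log2-h\big(\frac{1-x}2\big)$, which is at most $\min(x^2,\log2)$, and define
$$J=(1-\alpha-\beta-\mu)\,c(\rho)+(1+\lambda)\mu\,c(\gamma).$$
Give $(s,s')$ the uniform prior.

*Claim.* If $J<\sigma\log2$, then at size $\mathbf n'$ the posterior mean of the test label tends to $0$ in probability on the blank, locked and target types.

With probability at least $1-2^{-m}$, the vectors $z'$ of all locked observations, including the test point, are linearly independent. This event is determined by observed quantities. On it, the locked signs $\xi$ are independent fair signs, independent of $s$. We may therefore compute the posterior as if locked observations were blank. This proves the claim for those two types.

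For the target type, consider what each observation says about $s$.

- A pair is equivalent to $(t,z,z',Y\xi)$, whose law does not involve $s$, together with the sign $\xi\chi_s(z)$. That sign has conditional mean $\rho\chi_s(z)$ for the plain type, $\gamma\chi_s(z+z')$ for the target type, and $0$ otherwise.
- A labeled input is equivalent to $(t,z',Y)$ and $\xi$. Its law involves $s$ only for the target type.
- The law of an unlabeled input does not involve $s$.

Let $Q$ be the sample law in which every sign whose law involves $s$ is replaced by a fair sign. Let $\Lambda_s$ be the likelihood ratio with respect to $Q$. Under $s$, $\log\Lambda_s$ is a sum of $O(m)$ independent, almost surely bounded terms, with total mean $m(J+o(1))$. Choose $J<J'<\sigma\log2$. By Chebyshev's inequality, every estimator $\hat s$ satisfies
$$\mathbb P(\hat s=s)\le\mathbb P(\Lambda_s>e^{mJ'})+2^{-K}e^{mJ'}\sum_vQ(\hat s=v)=o(1).$$
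Thus the posterior $\pi$ of $s$ has $\mathbb E\max_v\pi(v)\to0$. For the fresh test vector $z'$, Parseval's identity gives
$$\mathbb E_{z'}\Big(\sum_v\pi(v)\chi_v(z')\Big)^2=\sum_v\pi(v)^2\le\max_v\pi(v).$$
The test label is the observed sign $Y\xi$ times $\xi$, and that observed sign is independent of $\xi$. The claim follows.

**Proof of Theorem 1(I).** Take $\rho=\gamma=1$, $\alpha=b/\log2$, $\beta=a/\log2$ and
$$0<\mu<\frac{\alpha+\beta}{\lambda-1}.$$
The hypothesis gives $\alpha+\beta+\mu<1$. Under each law, $X_2$ determines $Y$, so $\iota=H(Y\mid X_1)=b$. Also
$$J/\log2=1-\alpha-\beta+\lambda\mu<1+\mu.$$
Choose $\sigma$ strictly between these two numbers.

By (1), the learner with triples can predict exactly on the plain and target types and output $1/2$ on the others. If $s$ is undetermined, it outputs $1/2$ everywhere. Its regret is $a+o(1)$.

By the claim, the Bayes regret from halves is at least $(\beta+\mu)\log2-o(1)$. Take $\mu$ close to its upper limit. ∎

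**Proof of Remark 2.** In the construction for (I), replace $X_2$ by a constant on the plain and target types. Then $\iota=b$ still holds. On the linear independence event, pairs carry no information about $s$, so the claim holds with $J=\lambda\mu\log2$ for any number of pairs. Triples give $(\alpha+\beta+\mu+o(1))m$ equations with high probability. Since $\lambda\mu<\alpha+\beta+\mu$, we can choose $\sigma$ between these numbers. ∎

**Proof of Theorem 1(II).** Take $\alpha=\beta=0$ and
$$\mu=\max(r,\Delta/8),\qquad\gamma^2=\frac{\Delta}{8\mu},\qquad \nu=\frac{r-\mu(1-\gamma)/2}{1-\mu},\qquad\rho=1-2\nu .$$
Then $\mu\le1/4$, and either $\mu=r$ or $\gamma=1$. Hence $r/2\le\nu\le1/3$, and concavity gives $h(\nu)\ge h(r)/2$. Since $\lambda\ge2$,
$$J\le\log2-(1-\mu)h(\nu)+\lambda\mu\gamma^2\le\log2-\tfrac38h(r)+\tfrac14h(r)<\log2 .$$
Choose $\sigma\in(J/\log2,1)$. By (1), the error with triples is
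$$(1-\mu)\nu+\mu(1-\gamma)/2+o(1)=r+o(1).$$
By the claim, the Bayes error from halves is at least
$$(1-\mu)\nu+\mu/2-o(1)=r+\mu\gamma/2-o(1).$$
Finally, $\mu\gamma/2=\frac12\max\big(\sqrt{r\Delta/8},\Delta/8\big)\ge(\sqrt{r\Delta}+\Delta)/32$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 2

Discard laws with $\mathcal E_P(\hat p)=\infty$. Fix a finitely supported prior and take $D$ from Lemma 2. The estimator $\hat p$ can be computed from $(D,W)$, so
$$H(Y\mid X_1,D)=H(Y\mid X_1,D,W)+I(W;Y\mid X_1,D)\le\bar H+\bar{\mathcal E}+I(W;Z\mid D).$$
The left side is the average cross-entropy of the posterior predictive distribution. By Lemma 2, this predictor satisfies the asserted inequality on average over the prior.

Now apply Lemma 3, with the test input included among the observations, to
$$G_P(q)=\mathcal E_P(q)-\mathcal E_P(\hat p)-\tfrac NL\big(\mathcal E_P(\hat p)+\iota(P)+\tau\big).\qquad∎$$

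### C.2 Proof of Theorem 3

Write $c_g=\operatorname{Cov}(g(X_1),Y)$.

**Step 1: an unbiased estimator of $1/c_g$.** From two labeled inputs $(x,y)$ and $(x',y')$, generate a sign with conditional mean $\frac14(g(x)-g(x'))(y-y')$. Its mean is $v=c_g/2$.

Use independent such signs as the steps of a walk started at $0$. The hitting time of $1$ has mean $1/v$ and variance $(1-v^2)/v^3$. Let $G$ be half this time. Then
$$\mathbb EG=1/c_g,\qquad\|G\|_2\le2\kappa^{-3/2}.$$

**Step 2: replacing one triple.** A *block* consists of the following independent objects:

- a copy of $G$;
- a labeled input $(X_1,Y)$, and the label $\tilde Y$ of another;
- two pairs $(X_1',X_2')$ and $(X_1'',X_2'')$.

For a function $f$ of a triple, define a function of a block by
$$\Gamma f=(1+w)f(X_1,X_2',Y)-wf(X_1,X_2'',Y),\qquad w=\tfrac12G\,(Y-\tilde Y)\big(g(X_1')-g(X_1'')\big).$$
The formula does not involve $P$. We claim that, for $f\in L^2(P)$,
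$$\Gamma1=1,\qquad\|\Gamma f\|_2\le9\kappa^{-2}\|f\|_2,\qquad\mathbb E\Gamma f=\mathbb E_Pf.\tag{2}$$

The first identity is immediate. By CI, the law of $(X_1,X_2',Y)$ has density $P(y)/P(y\mid x_2)\le1/\kappa$ with respect to $P$, and the same holds with $X_2''$. Since $|w|\le2G$ and $G$ is independent of these points,
$$\|\Gamma f\|_2\le(1+4\|G\|_2)\kappa^{-1/2}\|f\|_2\le9\kappa^{-2}\|f\|_2 .$$

For the last identity, fix $(x,y)$ and put $\varphi=f(x,\cdot,y)$. As $Y$ is binary, $\mathbb E[\varphi(X_2)\mid Y]=\mathbb E\varphi+b(Y-\mathbb EY)$ for some number $b$. CI gives $\operatorname{Cov}(g(X_1),\varphi(X_2))=bc_g$. Hence
$$\mathbb E[\Gamma f\mid X_1=x,Y=y]=\mathbb E\varphi+\frac{y-\mathbb EY}{c_g}\,bc_g=\mathbb E[\varphi(X_2)\mid Y=y].$$
By CI again, this equals $\mathbb E_P[f\mid X_1=x,Y=y]$, which proves (2).

**Step 3: replacing all triples.** Symmetrize $\hat\theta$ in its triples. This preserves its mean and does not increase its covariance. Take $B$ independent blocks, and define
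$$\hat\theta'=\binom B{n_1}^{-1}\sum_{I\subseteq[B],\,|I|=n_1}(\Gamma^{\otimes n_1}\hat\theta)(\text{blocks in }I).$$
The construction is linear, so it suffices to treat a scalar estimator, conditionally on $S_2,S_3,S_4$ and its seed.

Write the Hoeffding decomposition
$$\hat\theta=\sum_{S\subseteq[n_1]}f_{|S|}(\text{triples in }S),$$
where $f_0$ is the mean and each $f_j$ with $j\ge1$ integrates to zero in every argument. Then $\mathbb E\hat\theta^2=\sum_j\binom{n_1}j\|f_j\|_2^2$. Since $\Gamma1=1$,
$$\hat\theta'=\sum_{j=0}^{n_1}\frac{\binom{n_1}j}{\binom Bj}\sum_{S\subseteq[B],\,|S|=j}(\Gamma^{\otimes j}f_j)(\text{blocks in }S).$$
Apply (2) to one argument at a time. It shows that $\Gamma^{\otimes j}f_j$ integrates to zero in every block, and has squared norm at most $(81/\kappa^4)^j\|f_j\|_2^2$. The summands are therefore orthogonal, and $\mathbb E\hat\theta'=f_0$. Using $\binom{n_1}j/\binom Bj\le(n_1/B)^j$,
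$$\mathbb E(\hat\theta')^2\le\sum_j\binom{n_1}j\Big(\frac{81n_1}{\kappa^4B}\Big)^j\|f_j\|_2^2\le\mathbb E\hat\theta^2 .$$

**Step 4: the number of labels.** The total number of steps is distributed as the hitting time of $B$. After $t=\lceil4B/\kappa\rceil$ steps, the walk has mean at least $\kappa t/2$, while $B\le\kappa t/4$. By Hoeffding's inequality, it has failed to reach $B$ with probability at most $e^{-\kappa^2t/32}\le e^{-\kappa B/8}$. Otherwise, at most $2B+2t\le10B/\kappa$ labeled inputs are used. ∎

### C.3 Proof of Corollary 1

For the upper bound, use half of the triples as labeled inputs and the rest as pairs. The lower bound is trivial when $n_1=0$. Otherwise, put $k=\min(\ell,u)\ge n_1$.

In case (a), Theorem 2 with $N=L=6k$ gives
$$\mathcal E^*(0,13\ell,7u,n_4)\le2\mathcal E^*(\mathbf n)+3e^{-k}.$$

In case (b), let $\hat p$ have worst-case regret $\mathcal E$ at size $\mathbf n$. Put $\eta(x)=\mathbb E[Y\mid X_1=x]$ and $\hat\eta(x)=2\hat p(1\mid x)-1$. Pinsker's inequality gives $\mathbb E\|\hat\eta-\eta\|^2\le2\mathcal E$, where the norm is that of $L^2(P_{X_1})$.

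We first learn $g$. Take $n_1$ pairs and one copy of $(S_2,S_3,S_4)$, and compute $\hat\eta$ for each of the $2^{n_1}$ labelings of those pairs. For the true labeling,
$$\operatorname{Cov}(\hat\eta(X_1),Y)\ge\kappa-\|\hat\eta-\eta\|\ge3\kappa/4,$$
except with probability at most $32\mathcal E/\kappa^2$. By Hoeffding's inequality and a union bound, $O(k/\kappa^2)$ fresh labeled inputs estimate all $2^{n_1}\le2^k$ covariances within $\kappa/8$, except with probability $e^{-k}$. Outside these two events, the candidate $g$ with the largest estimate has covariance at least $\kappa/2$.

On fresh data, apply Theorem 3 to $\hat\eta(x)$ for every $x$, using the same blocks. Use this $g$, the constant $\kappa/2$, and $B=\lceil81k(2/\kappa)^4\rceil$. Output $0$ if the label budget is exceeded, which for a good $g$ has probability at most $e^{-k}$.

Clip the result to $[-1+2\kappa,1-2\kappa]$, an interval containing $\eta$. After clipping, the pointwise regret is at most $\log(1/\kappa)$. By the $\chi^2$ bound on relative entropy, it is also at most the squared error divided by $2\kappa$. The total regret is thus at most
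$$\mathcal E/\kappa+\log(1/\kappa)\big(32\mathcal E/\kappa^2+2e^{-k}\big).$$
We used $2n_2+O_\kappa(k)$ labeled inputs, $2n_3+O_\kappa(k)$ pairs and $2n_4$ unlabeled inputs. ∎

### C.4 Proof of Theorem 4

Let $\hat p$ give probability $1-r$ to the label predicted by $\hat f$. The expected clean error of $\hat f$ is at most $r\le1/2$, so the cross-entropy of $\hat p$ is at most $h(r)$. Since $\iota(P)\le H_P(Y\mid X_1)$,
$$\mathcal E_P(\hat p)+\iota(P)\le h(r).$$

Fix a finitely supported prior. Lemma 2 gives $D$ with $I(W;Z\mid D)\le\Delta$. Draw $W'$ from the conditional law of $W$ given $D$, using independent randomness. The relative entropy of the law of $(D,W,Z)$ with respect to that of $(D,W',Z)$ is exactly $I(W;Z\mid D)$.

Consider the event that $\hat f$, trained with the given label vector, makes a robust error at $Z$. Call its probabilities under these two laws $r_0\le r$ and $r_1$. By data processing, the binary relative entropy satisfies $\mathrm{kl}(r_0\|r_1)\le\Delta$. If $r_1>r_0$, then
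$$\mathrm{kl}(r_0\|r_1)=\int_{r_0}^{r_1}\frac{t-r_0}{t(1-t)}\,dt\ge\frac{(r_1-r_0)^2}{2r_1}.$$
Solving this quadratic inequality gives $r_1\le r+\sqrt{2r\Delta}+2\Delta$, which also holds when $r_1\le r_0$.

So every finitely supported prior has an imputation rule meeting the bound on average. The risk of Algorithm 1 is bounded and linear in $q$, and Lemma 3 gives a single rule for all $P$. ∎

## D Proof for Section 5

Let $F_s:\{0,1\}^k\to\{\pm1\}$ be a pseudorandom family with keys $s\in\{\pm1\}^k$. Index the laws by two keys $s,s'$. Let $X_1=(t,z)$, where $z$ is uniform and, independently, $t=1$ with probability $2r$ and $t=0$ otherwise.

- If $t=0$, set $Y=F_s(z)$ and let $X_2$ be constant.
- If $t=1$, set $Y=F_{s'}(z)$ and $X_2=(i,Ys_i)$, with $i$ uniform on $[k]$.

Each triple with $t=1$ reveals a coordinate of $s$, so $k^2$ triples reveal $s$ with probability $1-o(1)$. Predicting $F_s(z)$ when $t=0$ and guessing when $t=1$ gives error $r+o(1)$.

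Now take a polynomial-time learner without triples, and draw both keys uniformly. Replacing $F_{s'}$ by a random function changes its error negligibly. Except on the negligible event that some $z$ repeats, every sign $Ys_i$ seen in a pair is then an independent fair sign.

The resulting experiment uses $s$ only through evaluations of $F_s$. We may therefore replace $F_s$ by a random function as well. Barring a repeated $z$, the test label is now independent of everything the learner sees, so its error is $1/2-o(1)$. ∎
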